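# L-SVRG and L-Katyusha with Few Refreshes: Tight Limits on Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

L-SVRG and L-Katyusha control their variance by occasionally computing a full gradient at a snapshot point. Zhao, Lyu and Kolar (2023) add a second mechanism, a sampling distribution that adapts to the iterates. We determine how far the second mechanism can replace the first. For a sum of $n$ convex functions with average condition number $\kappa$, the best worst-case relative error of L-SVRG with $r$ snapshots and $rm$ stochastic steps is

$$\Big(\Theta(1)\cdot\min\Big\{1,\ \frac{\kappa}{m},\ \frac{n\kappa^2}{m^2}\Big\}\Big)^{r}.$$

The lower bound holds on every sample path. Indices, stepsizes and refresh times may be chosen with full knowledge of the problem, and importance-weighted stepsizes may exceed the usual limit by a factor of order $\kappa$. A schedule that uses no feedback attains the bound. When $m\ge\kappa$ and $m\log(2m/\kappa)$ is at most a small constant times $n$, the same bound holds for all linear-span methods, including L-Katyusha, with no restriction on their coefficients.

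## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $f_i$ is convex and $L_i$-smooth and $F$ is $\mu$-strongly convex. Write $\bar L=\frac1n\sum_iL_i$ and $\kappa=\bar L/\mu$. L-SVRG and L-Katyusha (Kovalev et al., 2020) correct each sampled gradient with a control variate computed at a *snapshot* $w$. Moving the snapshot, which we call a *refresh*, costs a pass over the data.

Qian et al. (2021) analyze these methods under the fixed importance distribution $p_i^{IS}\propto L_i$. Zhao et al. (2023) let the distribution $\mathbf p^t$ change with time. Their bounds contain a signed term that compares the variance under $\mathbf p^t$ with the variance under $\mathbf p^{IS}$. A good sampler makes this term negative, and their analysis leaves open how large the resulting gain can be.

They also propose a division of labor. The control variate handles disagreement among the gradients at the optimum, while sampling handles unequal smoothness. This proposal rests on upper bounds and experiments. It is not obvious that it describes a real limitation, because a sampler that knew the gradients could try to pick each one to cancel the errors of its predecessors. We therefore ask how many stochastic steps are needed, under the best conceivable sampling, when only $r$ snapshots are allowed.

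**Contributions.** We answer this question up to a universal constant. If $\epsilon^{1/r}$ is below a universal constant, the number of steps needed for relative error $\epsilon$ is

$$\Theta\Big(r\kappa\,\min\big\{\epsilon^{-1/r},\ \sqrt n\,\epsilon^{-1/(2r)}\big\}\Big).\tag{2}$$

The main result is the lower bound (Theorem 1). It uses neither unbiasedness nor any limit on what the sampler knows. A non-adaptive schedule matches it (Theorem 2), so in the worst case adaptive sampling saves only a constant factor at every such refresh budget. A second construction extends the lower bound to momentum, mini-batches and stored gradients, up to the point where such methods can profitably assemble extra full gradients from their samples (Theorem 3).

**Related work.** Zhang et al. (2013) counted full and stochastic gradients separately. The analysis of SVRG by Johnson and Zhang (2013), with a tuned constant stepsize, contracts the error by $O(\sqrt{\kappa/m})$ in an epoch of $m$ steps. Hannah et al. (2018) used long epochs to reach total cost $O(n+n\log(1/\epsilon)/\log(n/\kappa))$ when $n\gg\kappa$, and showed that this order is optimal for a class of oblivious methods. Liu et al. (2026) relate the refresh probability to the momentum parameters.

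The lower bounds of Arjevani and Shamir (2016), Woodworth and Srebro (2016) and Lan and Zhou (2018) concern total cost. With $\Theta(m)$ groups of components and $m\gg\kappa$, the usual separable quadratic chain lets one full gradient reduce the error by a factor of order $(\kappa/m)^2$. Bounds of that kind determine $r$ up to a constant factor. For a given $r$, they leave a polynomial gap in the number of steps.

Lower bounds for arbitrary data orders are known for SGD without control variates. Rajput et al. (2022) and Cha et al. (2023) treat sequences of permutations with a constant stepsize. Huang et al. (2021) optimize the cyclic order in an upper bound for a variance-reduced method. We know of no earlier tight bound on the trade-off between refreshes and steps, even for uniform sampling.

Our constructions borrow two ideas. Chains that hide later coordinates go back to Nesterov (2018), and we link their blocks by products of bounded functions as in Carmon et al. (2020). Using a non-quadratic term to turn fluctuation into bias appears in Rajput et al. (2020). The new ingredients are a potential that applies to every sequence of indices and weights, and a delayed linking that limits what one snapshot can reveal.

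The upper bound combines known tools: stepsize halving (Hazan and Kale, 2014), reshuffling with replicated components (Mishchenko et al., 2020, 2022), and the view of a control variate as a linear perturbation (Malinovsky et al., 2023).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The norm $\|\cdot\|$ is Euclidean, $e_g$ is a coordinate vector, and $z[g]$ is the $g$-th entry of $z$. The minimizer of $F$ is $x^\star$, and $\Delta(x)=F(x)-F(x^\star)$. The letters $c$ and $C$ denote positive universal constants, which we do not optimize.

**Organization of the paper.** Section 2 defines the methods. Section 3 states and discusses the bounds, and Section 4 lists open questions. The theorems are proved in Appendix A, using lemmas from Appendix B.

## 2 L-SVRG and L-Katyusha with arbitrary sampling

To cover all samplers at once, we describe the trajectories they can produce.

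**Definition 1.** A *sampling run* with $T$ steps is a sequence

$$x^{t+1}=x^t-\gamma_t\big(\nabla f_{i_t}(x^t)-\nabla f_{i_t}(w^t)\big)-\eta_t\nabla F(w^t),\qquad 0\le t<T,\tag{3}$$

with any $i_t\in[n]$, $\eta_t\in\mathbb R$ and $0\le\gamma_t\le 1/(4\mu)$. It has *at most $r$ snapshots* if there are times $0=\tau_1<\dots<\tau_{r'}\le T$, with $r'\le r$, such that each $w^t$ equals some $x^{\tau_a}$ with $\tau_a\le t$.

The AS-LSVRG method of Zhao et al. (2023) is (3) with $\gamma_t=\eta_t/(np^t_{i_t})$. Their strongly convex analysis takes $\eta_t\le1/(6\bar L)$, so the cap on $\gamma_t$ holds whenever $p_i^t\ge1/(\kappa n)$. Their OSMD and AdaOSMD samplers, as configured, keep $p_i^t\ge0.4/n$. Any other sampler, including their variance-minimizing oracle, meets the cap after it is mixed with the uniform distribution at weight $1/\kappa$.

The second model has no cap.

**Definition 2.** A *span run* maintains a subspace $\mathcal V$, initially $\{0\}$. Each operation picks a point $y\in x^0+\mathcal V$. A *sample* adds one vector $\nabla f_i(y)$ to $\mathcal V$. A *refresh* adds all of $\nabla f_1(y),\dots,\nabla f_n(y)$. The first operation is a refresh, and the output is any point of the final set $x^0+\mathcal V$.

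With any sampler and any parameters, L-SVRG and L-Katyusha produce span runs that use two samples per drawn index.

For the upper bound, make $n_i=\lceil L_i/\bar L\rceil$ copies of index $i$. There are $n'=\sum_in_i\le2n$ copies in all. A uniformly drawn copy has index $i$ with probability $p_i=n_i/n'$, which is a rounded form of $\mathbf p^{IS}$. A *round* of length $b$ and stepsize $\eta$ draws $b$ copies uniformly without replacement. For each in turn it applies (3) with $\eta_t=\eta$ and $\gamma_t=\eta/(np_{i_t})$.

**Algorithm 1** (non-adaptive schedule). If $m<192\kappa$, return $x^0$. Otherwise let $H$ be the largest integer with $96\kappa 2^H\le m$, and repeat the following $r$ times.

1. Make the current iterate the snapshot.
2. For each phase $h=1,\dots,H$:
   - Set $\eta=2^{-h}/(6\bar L)$. Set $b=1$ if $2^h<n'$, and $b=n'$ otherwise.
   - Draw $R$ uniformly from $\{0,\dots,\lceil 8/(\mu b\eta)\rceil-1\}$.
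   - Perform $R$ independently drawn rounds of length $b$ and stepsize $\eta$.

The output is the last iterate.

## 3 Convergence analysis

**Assumption 1.** Each $f_i$ is convex and differentiable, and $\nabla f_i$ is $L_i$-Lipschitz with $L_i>0$.

**Assumption 2.** The function $F-\frac\mu2\|\cdot\|^2$ is convex, where $\mu>0$.

Throughout, $m$ and $r$ are positive integers, and

$$\Gamma(m):=\min\Big\{1,\ \frac\kappa m,\ \frac{n\kappa^2}{m^2}\Big\}.$$

### 3.1 Matching bounds for L-SVRG

**Theorem 1.** *Let $n\ge2$, $\kappa\ge7$ and $\mu>0$. For all $m$ and $r$ there are a problem satisfying Assumptions 1–2, with $L_i=\kappa\mu$ for all $i$, and a point $x^0\ne x^\star$ with the following property. Every sampling run from $x^0$ with at most $r$ snapshots and $T\le rm$ steps satisfies*

$$\Delta(x^T)\ge\big(c\,\Gamma(m)\big)^r\Delta(x^0).$$

The proof is in Appendix A.1. The problem is fixed before the run is chosen, and the steps may be divided among the snapshots in any way.

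For example, take AS-LSVRG with its usual refresh probability $1/n$ and any sampler that respects the cap. With probability at least $1/2$ it uses at most $1+\lceil T/n\rceil$ snapshots. On that event its relative error on the hard problem is at least $(c\min\{1,\kappa/n\})^{1+\lceil T/n\rceil}$.

**Theorem 2.** *Under Assumptions 1–2, Algorithm 1 produces a sampling run with at most $r$ snapshots and at most $rm$ steps. Its output $\hat x$ satisfies*

$$\mathbb E\,\Delta(\hat x)\le\big(C\,\Gamma(m)\big)^r\Delta(x^0).$$

The proof is in Appendix A.2. For $0<\theta<1$, we have $\Gamma(m)\le\theta$ exactly when $m\ge\kappa\min\{1/\theta,\sqrt{n/\theta}\}$. Taking $\theta=\epsilon^{1/r}/c$ in Theorem 1 and $\theta=\epsilon^{1/r}/C$ in Theorem 2 gives the following.

**Corollary 1.** *Let $n\ge2$, $\kappa\ge7$ and $\epsilon^{1/r}<c$. In the worst case over problems of any dimension, the least number of steps in which a sampling run with at most $r$ snapshots can reach $\Delta(x^T)\le\epsilon\Delta(x^0)$ is given by (2).*

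### 3.2 A matching bound for L-Katyusha and other span methods

**Theorem 3.** *Let $m\ge\kappa\ge7$, $\mu>0$ and $n\ge Cm\log(2m/\kappa)$. For every $r$ there are a problem satisfying Assumptions 1–2, with $L_i=\kappa\mu$ for all $i$, and a point $x^0\neq x^\star$ with the following property. The output $\hat x$ of every span run with at most $r$ refreshes and at most $rm$ samples satisfies*

$$\Delta(\hat x)\ge(c\kappa/m)^r\Delta(x^0).$$

The proof is in Appendix A.3. In this range $\Gamma(m)=\kappa/m$, so Algorithm 1 is optimal among span methods, up to a constant factor in the number of samples.

The condition on $n$ has the right order. Suppose $m\le n$. A span run can spend half of its samples on $\lfloor rm/(2n)\rfloor$ extra full gradients and run Algorithm 1 with $\lfloor m/6\rfloor$ steps per snapshot. Its expected relative error is at most $(C\kappa/m)^{r+\lfloor rm/(2n)\rfloor}$. For large $r$, this is below $(c\kappa/m)^r$ once $(m/n)\log(m/\kappa)$ exceeds a large constant.

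### 3.3 Limits of adaptive sampling

For $\kappa\le m\le n\kappa$, one refresh is worth a factor $\Theta(\kappa/m)$ in the error. In this range Algorithm 1 draws its indices independently from a fixed distribution. Even complete knowledge of the problem improves on this only by a constant.

For $m>n\kappa$, one refresh is worth $\Theta(n\kappa^2/m^2)$, and random reshuffling already achieves this. The transition occurs after $\kappa$ passes per snapshot, which parallels the threshold that Safran and Shamir (2021) found for plain SGD.

With a fixed number $r$ of snapshots, the best worst-case error therefore decays as $T^{-2r}$. No sampler restores a linear rate. This makes precise one half of the division of labor proposed by Zhao et al. (2023): sampling cannot do the work of the control variate.

These are worst-case statements. They are consistent with the gains that Zhao et al. observe on particular problems.

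## 4 Conclusion and future directions

We have determined, up to constants, how many stochastic steps L-SVRG needs for a given number of refreshes under arbitrary sampling. The same answer holds for L-Katyusha when $m\ge\kappa$ and $n$ is large enough relative to $m$.

Several cases remain open. Outside the range of Theorem 3, we do not know whether weights $\gamma_t>1/(4\mu)$ can help. For $m>n\kappa$, our upper bound samples without replacement, and a conditionally unbiased estimator may be unable to match it. Our hard problems have dimension that grows with $r$, so fixed dimension may behave differently. We also have not treated objectives that are only convex.

## A Proofs of the main theorems

Both lower bounds use the following conventions. Rescaling the functions and stepsizes lets us take $\mu=1/2$, so the cap in Definition 1 becomes $\gamma_t\le1/2$. Set

$$x^0=0,\qquad \Lambda=\kappa/7\ge1,\qquad\delta=10^{-3},\qquad\phi(y)=8\tanh(y/8).$$

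Then $|\phi|\le8$, $0<\phi'\le1=\phi'(0)$ and $|\phi''|\le1/8$.

The variable consists of blocks $z_1,\dots,z_N$, each with a target $z_j^\star$. The *gate* of block $j$ is

$$\chi_j=\big(1-36\|z_j-z_j^\star\|^2\big)_+^2,\qquad\text{with }\chi_j\equiv1\text{ for }j\le0.$$

A gate is *open* where it is positive, that is, where $\|z_j-z_j^\star\|<1/6$. Where it is closed, its value and gradient both vanish. At the target it equals $1$ and has zero gradient.

For $k\le n$, a *balanced map* $g:[n]\to[k]$ has fibers whose sizes differ by at most one. Its masses $\lambda_h=|g^{-1}(h)|/n$ lie in $[1/(2k),2/k]$.

Dots denote derivatives along a straight line, with $\dot z_j=0$ for $j\le0$. Our functions have locally Lipschitz gradients. To verify convexity and smoothness, it therefore suffices to bound their second derivatives almost everywhere on each line.

### A.1 Proof of Theorem 1

Each block has a scalar $u$ that must travel from $0$ to $1/3$, and a vector $s$ on which the components disagree. A convex term pushes $u$ back whenever $s\ne0$. Steps on single components keep $s$ small only if they are short, so the block is slow unless a snapshot has recorded the disagreement.

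The disagreement in block $j$ appears only when gate $j-q$ is open. A snapshot therefore helps with only $q$ new blocks. A second gate forces the remaining blocks to be solved one at a time.

**Step 1: the problem.** Write $\Gamma=\Gamma(m)$ and $k=\min\{n,\lceil m/\kappa\rceil+1\}$. Then $2\le k\le3/\Gamma$ and $k/\Gamma\ge m^2/\kappa^2$. Let $q\ge2$ be the least integer such that

$$A:=\delta^{1-q}\ge3\cdot10^6\,\Gamma^{-1/2}.$$

These choices give

$$A\le3\cdot10^9\,\Gamma^{-1/2},\qquad\frac{\sqrt k}{A}\le10^{-6},\qquad\frac{32000}{\Lambda A\sqrt k}\le\frac1{12m}.\tag{4}$$

Take a balanced map $g:[n]\to[k]$ with mass vector $\lambda$, and put $v_h=\lambda-e_h$. Then $\|v_h\|^2\le2$ and $\sum_iv_{g(i)}=0$.

Let $N=r(q+1)+1$. Block $j$ is $z_j=(u_j,s_j)\in\mathbb R\times\mathbb R^k$, with target $z_j^\star=(1/3,0)$. The Euclidean variable of problem (1) is $x=(x_1,\dots,x_N)$, where

$$x_j=\delta^j\big(u_j,\ s_j/\sqrt\Lambda\big).$$

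Define

$$W(u,s)=\tfrac12(u+\|s\|)_+^2+\tfrac12(u-\|s\|)_+^2.$$

This is the squared distance to the convex cone $\{u\le-\|s\|\}$, so it is convex and $2$-smooth. Differentiating gives

$$\partial_uW\ge u+\|s\|,\qquad\|\nabla_sW\|\le2\|s\|.\tag{5}$$

The components are

$$f_i=\sum_{j=1}^N\delta^{2j}\Big[\tfrac12\|z_j\|^2+W(z_j)-\chi_{j-q}\chi_{j-1}\,\phi\big(u_j-\tfrac13\big)-\chi_{j-q}A^2\phi\Big(\frac{\langle v_{g(i)},s_j\rangle}{A}\Big)\Big].$$

Along a line, put $Q=\sum_j\delta^{2j}\|\dot z_j\|^2$. Note that $\delta^{2q}A^2=\delta^2$. By Lemma 1, the gated terms have total second derivative of absolute value at most

$$\tfrac25Q+3\cdot10^4\sum_j\delta^{2j}\big(\|\dot z_{j-1}\|^2+(1+A^2)\|\dot z_{j-q}\|^2\big)\le\big(\tfrac25+9\cdot10^4\delta^2\big)Q\le\tfrac12Q.$$

Hence $Q/2\le\ddot f_i\le7Q/2$. Since $\|\dot x\|^2\le Q\le\Lambda\|\dot x\|^2$, each $f_i$ is $\frac12$-strongly convex and $\frac\kappa2$-smooth.

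Suppose every block is at its target. The derivative of the $j$-th bracket in $u_j$ is $\frac13+\frac23-1=0$. Its gradient in $s_j$ is $-Av_{g(i)}$, which averages to zero over $i$. The gates have zero gradient. This point is therefore $x^\star$, and

$$\tfrac14\sum_j\delta^{2j}\|z_j-z_j^\star\|^2\le\Delta(x)\le\tfrac74\sum_j\delta^{2j}\|z_j-z_j^\star\|^2.\tag{6}$$

**Step 2: early snapshots do not see late blocks.** Fix a sampling run. Let $t_j$ be the first time at which gate $j$ is open, with $t_j=\infty$ if there is none.

For $j>q$, call a point *blind to $j$* if $z_j=0$ and $\chi_{j-q}=0$ there. Gate $j$ is closed at such a point, and block $j$ of every $\nabla f_i$ vanishes. Each snapshot is a current or earlier iterate, so induction on (3) gives

$$x^t\text{ is blind to }j\text{ for all }t<t_{j-q}.\tag{7}$$

**Step 3: an unseen block is slow.** We claim that, for $j>q$,

$$\text{if }t_j\le T\text{ and }w^t\text{ is blind to }j\text{ for all }t<t_j,\text{ then }t_{j-1}\le t_j-m.\tag{8}$$

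Consider a step at a time $t<t_j$. The snapshot terms in (3) vanish on block $j$, as do all terms involving the gradient of $\chi_j$. Write $(u,s)$ and $(u^+,s^+)$ for block $j$ before and after the step. Put $\gamma=\gamma_t$ and $v=v_{g(i_t)}$, and evaluate the gates at $x^t$. By (5),

$$u^+\le(1-2\gamma)u+\gamma\big(\chi_{j-q}\chi_{j-1}-\|s\|\big),\tag{9}$$

$$\big\|s^+-(s+\gamma\Lambda A\alpha v)\big\|\le3\gamma\Lambda\|s\|,\qquad\text{where }\alpha=\chi_{j-q}\,\phi'\big(\langle v,s\rangle/A\big).$$

The bounds on $\phi$ give $0\le\alpha\le1$ and $\alpha\ge\chi_{j-q}-\|s\|/3$.

Let $\Psi$ be the function from Lemma 2. Its increment bound and Lipschitz constant, together with (4), yield

$$\begin{aligned}\frac{\Psi(s^+)-\Psi(s)}{\Lambda A}&\ge-\frac1{12m}+\gamma\alpha\Big(1-\frac{\|s\|}3\Big)-\frac{48\sqrt k}{A}\gamma\|s\|\\&\ge-\frac1{12m}+\gamma\big(\chi_{j-q}-\|s\|\big).\end{aligned}$$

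Define $V=u-\Psi(s)/(\Lambda A)$, so that $V\le u$. Subtract the last display from (9), and use $\chi_{j-1}\le1$ and $0\le\gamma\le1/2$. This gives

$$V^{t+1}\le V^t-2\gamma u+\frac1{12m}\le(1-2\gamma)V^t+\frac1{12m}\le\max\{V^t,0\}+\frac1{12m}.\tag{10}$$

Let $t'=\min\{t_{j-1},t_j\}$. Before time $t'$ gate $j-1$ is closed, so (9) keeps $u\le0$. Thus $V^{t'}\le0$.

At time $t_j$ we have $u>1/6$ and $\|s\|<1/6$. Lemma 2 then gives $\Psi(s)\le16003\sqrt k$, and (4) gives $V^{t_j}>1/12$. By (10), $t_j-t'>m$. In particular $t'=t_{j-1}$, which proves (8).

**Step 4: counting blocks.** Let $J(t)$ be the largest $j$ with $t_j\le t$, or $0$ if there is none. Then $J(0)=0$. Set $\tau_{r'+1}=T$, fix $a\le r'$, and write $J=J(\tau_a)$ and $J'=J(\tau_{a+1})$.

If $j>J+q$, then $t_{j-q}>\tau_a$. By (7), every snapshot used before time $\tau_{a+1}$ is blind to $j$. If $J'>J+q$, we may therefore apply (8) successively to $j=J',J'-1,\dots,J+q+1$. We obtain

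$$\tau_a<t_{J+q}\le\tau_{a+1}-(J'-J-q)m.$$

In either case, $J'-J\le q+(\tau_{a+1}-\tau_a)/m$. Summing over $a$ gives

$$J(T)\le rq+T/m<N.$$

Gate $N$ is thus closed at $x^T$. By (6), $\Delta(x^T)\ge\delta^{2N}/144$ and $\Delta(0)\le\delta^2/4$. Finally, (4) gives

$$\frac{\Delta(x^T)}{\Delta(0)}\ge\frac{\delta^{2r(q+1)}}{36}=\frac1{36}\Big(\frac{\delta^4}{A^2}\Big)^r\ge(c\,\Gamma)^r.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

If $m<192\kappa$, then $\Gamma(m)\ge192^{-2}$ and the claim is immediate. Assume $m\ge192\kappa$.

The weights satisfy $\gamma_t\le2\eta\le1/(6\bar L)\le1/(4\mu)$. Phase $h$ takes at most $8/(\mu\eta)=48\kappa2^h$ steps. Each snapshot is therefore used for at most $96\kappa2^H\le m$ steps.

Condition on a snapshot $w$. To a copy $\iota$ of index $i$, assign the function

$$\tilde f_\iota(x)=\frac{f_i(x)-\langle\nabla f_i(w),x\rangle}{np_i}+\langle\nabla F(w),x\rangle.$$

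These $n'$ functions are convex and $L$-smooth with $L=2\bar L$, and their mean is $F$. A step of the algorithm is a gradient step of size $\eta$ on one of them.

Each satisfies $\nabla\tilde f_\iota(w)=\nabla F(w)$, and their gradients at $x^\star$ have mean zero. Together with (13) below, this gives

$$\sigma^2:=\frac1{n'}\sum_\iota\|\nabla\tilde f_\iota(x^\star)\|^2\le\frac1{n'}\sum_\iota\|\nabla\tilde f_\iota(x^\star)-\nabla\tilde f_\iota(w)\|^2\le2L\Delta(w).$$

Put $\nu_h=\min\{2^{-h},n'4^{-h}\}$. In phase $h$ we have $\eta L=2^{-h}/3$ and $b\eta L\le1/3$. For either value of $b$, Lemma 3 shows that a round from $x$ to $x^+$ satisfies

$$\mathbb E\|x^+-x^\star\|^2\le\|x-x^\star\|^2-2b\eta\big(\Delta(x)-\nu_h\Delta(w)\big).$$

Let $E_h$ be the expected gap after phase $h$, with $E_0=\Delta(w)$. Sum the last inequality over $\lceil8/(\mu b\eta)\rceil$ rounds, and use $\|x-x^\star\|^2\le2\Delta(x)/\mu$ at the start of the phase. Since $R$ is uniform, we obtain

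$$E_h\le E_{h-1}/8+\nu_h\Delta(w).$$

We have $\nu_0=1$ and $\nu_{h-1}\le4\nu_h$, so induction gives $E_h\le2\nu_h\Delta(w)$. Since $2^{-H}<192\kappa/m$ and $n'\le2n$,

$$E_H\le4\cdot192^2\,\Gamma(m)\,\Delta(w).$$

Applying this to the $r$ snapshots in turn proves the theorem. $\blacksquare$

### A.3 Proof of Theorem 3

A span method can work on several blocks at once, so we cannot force it to solve them one at a time. We instead give each block several parts. Parts with longer delays require more samples.

**Step 1: the problem.** Let $q\ge2$ be the least integer with $\delta^{2(q-1)}\le\Lambda/(18m)$. Then $q=O(\log(2m/\kappa))$, so the hypothesis on $n$ ensures $2qm\le n$.

For $0\le l<q$, put $k_l=2(l+1)m$. Take a balanced map $g_l:[n]\to[k_l]$ with masses $\lambda_{l,h}$, and define

$$B_{l,h}=\frac{1/\lambda_{l,h}+\Lambda}{\sqrt{\Lambda k_l}}.$$

Since $\Lambda\le k_l$, we have $B_{l,h}^2\le9k_l/\Lambda$. Consequently,

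$$\sum_l\delta^{2(q+l)}\max_hB_{l,h}^2\le\delta^2\sum_{l\ge0}(l+1)\delta^{2l}\le3\delta^2.\tag{11}$$

Let $N=r(q+2)+1$ and $x_j=\delta^jz_j$. Block $z_j$ has parts $z_{j,l}\in\mathbb R^{k_l}$ for $0\le l<\min\{q,j\}$. Every entry of the target of $z_{j,l}$ is $k_l^{-1/2}$.

For a fixed $i$, abbreviate $y_{j,l}=z_{j,l}[g_l(i)]$ and $B_l=B_{l,g_l(i)}$. Set

$$f_i=\tfrac12\|x\|^2+\sum_{j,l}\delta^{2j}\Big[\frac\Lambda2y_{j,l}^2-\chi_{j-q-l}\,B_l^2\,\phi\Big(\frac{\sqrt\Lambda\,(y_{j,l}-k_l^{-1/2})}{B_l}\Big)\Big].$$

Lemma 1 and (11) give

$$\tfrac9{10}\|\dot x\|^2\le\ddot f_i\le\tfrac{11}{10}\|\dot x\|^2+\tfrac65\Lambda\sum_{j,l}\delta^{2j}\dot y_{j,l}^2.$$

Thus $f_i$ is $\frac12$-strongly convex and $\frac\kappa2$-smooth. Averaging over $i$ and using $\Lambda\lambda_{l,h}\le1$ gives $\ddot F\le\frac72\|\dot x\|^2$.

When every block is at its target, the derivative of $F$ in $z_{j,l}[h]$ is

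$$\delta^{2j}\Big(k_l^{-1/2}(1+\lambda_{l,h}\Lambda)-\lambda_{l,h}B_{l,h}\sqrt\Lambda\Big)=0.$$

This point is therefore $x^\star$, and (6) holds again. Since $\|z_j^\star\|^2\le j$, we have $\Delta(0)\le2\delta^2$.

**Step 2: revealed coordinates.** A coordinate is *revealed* if some vector of $\mathcal V$ is nonzero there. A block is *complete* if more than half of the coordinates in each of its parts are revealed. The *progress* of the run is the largest index of a complete block, or $0$ if there is none. Progress never decreases.

If block $j$ is incomplete, every point of $\mathcal V$ satisfies

$$\|z_j-z_j^\star\|^2\ge1/2.\tag{12}$$

Gate $j$ is then closed on $\mathcal V$. While this holds, a gradient of $f_i$ can reveal at most one new coordinate of $z_{j,l}$, namely $g_l(i)$. It can do so only if gate $j-q-l$ is open.

Fix $0\le l<q$ and a moment at which the progress is $J$. Suppose the next operations are an optional refresh followed by at most $(l+1)m$ samples. We claim that the progress afterwards is at most $J+q+l$.

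To see this, let $j>J+q+l$. Blocks $j$ and $j-q-l$ were incomplete when each earlier operation and the optional refresh were performed. No coordinate of $z_{j,l}$ is therefore revealed before the samples begin. Completing block $j$ then takes more than $k_l/2=(l+1)m$ samples, which proves the claim.

**Step 3: counting blocks.** Suppose a refresh is followed by $S$ samples before the next refresh or the end of the run. Split these samples into an initial group of $S_0<qm$ and further groups of exactly $qm$.

By the claim with $l=\lfloor S_0/m\rfloor$, the refresh and the initial group add at most $q+S_0/m$ to the progress. By the claim with $l=q-1$, each further group adds at most $2q$. The total is at most $q+2S/m$.

The final progress is thus at most $r(q+2)<N$. By (6) and (12), $\Delta(\hat x)\ge\delta^{2N}/8$. The minimality of $q$ gives $\delta^{2(q-2)}>\Lambda/(18m)$. Hence

$$\frac{\Delta(\hat x)}{\Delta(0)}\ge\frac{\delta^{2r(q+2)}}{16}\ge\frac1{16}\Big(\frac{\delta^8\Lambda}{18m}\Big)^r\ge\Big(\frac{c\kappa}m\Big)^r.\qquad\blacksquare$$

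## B Useful lemmas

We use the following fact (Nesterov, 2018, Theorem 2.1.5). If $f$ is convex and $L$-smooth on $\mathbb R^d$, then for all $x$ and $y$,

$$\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2.\tag{13}$$

**Lemma 1.** *Let $G$ be a product of at most two distinct gates, let $\xi$ be an affine function, and let $B>0$. Along a line, let $\omega^2$ be the sum of $\|\dot z_j\|^2$ over the gates in $G$. Then $R=GB^2\phi(\xi/B)$ satisfies, almost everywhere,*

$$|\ddot R|\le\tfrac15\dot\xi^2+3\cdot10^4B^2\omega^2.$$

*Proof.* A gate takes values in $[0,1]$. Its gradient is $-144(1-36\|z-z^\star\|^2)_+(z-z^\star)$, which has norm at most $24$ and is $288$-Lipschitz. Hence $\dot G^2\le1152\omega^2$ and $|\ddot G|\le864\omega^2$. The product rule and Young's inequality give

$$|\ddot R|\le8B^2|\ddot G|+2B|\dot G||\dot\xi|+\tfrac18\dot\xi^2\le8B^2|\ddot G|+\tfrac{40}3B^2\dot G^2+\tfrac15\dot\xi^2.$$

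The resulting coefficient of $B^2\omega^2$ is $22272$. $\blacksquare$

The next lemma is what makes the choice of indices irrelevant in Theorem 1. Near the origin, a move along any $v_g$ raises a single potential in proportion to its length, apart from a fixed loss per move.

**Lemma 2.** *Let $k\ge2$, let $\lambda\in\mathbb R^k$ be a probability vector with entries in $[1/(2k),2/k]$, and let $v_g=\lambda-e_g$. There is a $16\sqrt k$-Lipschitz function $\Psi:\mathbb R^k\to[0,\infty)$ with $\Psi(0)=16000\sqrt k$ such that, for all $s\in\mathbb R^k$, $g\in[k]$ and $\beta\ge0$,*

$$\Psi(s+\beta v_g)-\Psi(s)\ge\beta\Big(1-\frac{\|s\|}3\Big)-\frac{32000}{\sqrt k}.$$

*Proof.* Put $y=\sqrt k\,s/2000$ and $\theta=\sqrt k\,\beta/2000$, so that the move is $y\mapsto y+\theta v_g$. Define

$$\psi_1=\sum_{h=1}^k\min\{2,(y_h+1)_+\},\qquad\psi_2=\Big(\|y\|_1-\frac k{32}\Big)_+,\qquad\Psi=\frac{16000}{\sqrt k}(\psi_1+\psi_2).$$

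Both $\psi_1$ and $\psi_2$ are $1$-Lipschitz for the $\ell_1$ norm of $y$, and $\|y\|_1\le k\|s\|/2000$. This gives the Lipschitz constant. At the origin, $\psi_1=k$ and $\psi_2=0$.

In any move, the $g$-th term of $\psi_1$ loses at most $2$, which accounts for the term $32000/\sqrt k$. The other terms of $\psi_1$ do not decrease. Let $D$ be the change in those other terms plus the change in $\psi_2$. It remains to show that

$$D\ge\frac\theta8\Big(1-\frac{\|s\|}3\Big).$$

Note that $\|v_g\|_1=2(1-\lambda_g)\in[1/2,2]$, since $1-\lambda_g\ge(k-1)/(2k)$.

*Case 1: $\|y\|_1>k/32$.* Then $\|s\|>62$, and $D\ge-2\theta\ge\frac\theta8(1-\|s\|/3)$.

*Case 2: $\|y\|_1\le k/32$ and $\theta\le k/4$.* Here $\psi_2$ starts at zero and cannot decrease. At least $k-1-k/16\ge k/4$ indices $h\ne g$ have $|y_h|\le1/2$. Each of these coordinates increases by $\theta\lambda_h\in[\theta/(2k),1/2]$. It therefore stays in $[-1,1]$, where its term of $\psi_1$ has slope one. Thus $D\ge\theta/8$.

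*Case 3: $\|y\|_1\le k/32$ and $\theta>k/4$.* Now $\psi_2$ rises from zero to at least $\theta/2-k/16\ge\theta/4$. $\blacksquare$

**Lemma 3.** *Let $F$ be the mean of $n'$ convex $L$-smooth functions $\tilde f_\iota$, and let $\sigma^2=\frac1{n'}\sum_\iota\|\nabla\tilde f_\iota(x^\star)\|^2$. Starting from $x$, take gradient steps of size $\eta>0$ on $b$ of these functions, drawn uniformly without replacement. If $b\eta L\le1/3$, the final point $x^+$ satisfies*

$$\mathbb E\|x^+-x^\star\|^2\le\|x-x^\star\|^2-2b\eta\Delta(x)+\begin{cases}2\eta^2\sigma^2,&b=1,\\ b^2\eta^3L\sigma^2,&b=n'.\end{cases}$$

*Proof.* Let $\iota_0,\dots,\iota_{b-1}$ be the draws and $y^0=x,\dots,y^b=x^+$ the iterates. Define

$$\zeta_t=\nabla\tilde f_{\iota_t}(x^\star),\qquad D_t(y)=\tilde f_{\iota_t}(y)-\tilde f_{\iota_t}(x^\star)-\langle\zeta_t,y-x^\star\rangle,$$

$$d_t=\nabla D_t(y^t),\qquad S=\sum_{t<b}\|d_t\|^2,\qquad U_t=\eta\sum_{t'<t}\zeta_{t'}.$$

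Since $x-y^t=U_t+\eta\sum_{t'<t}d_{t'}$, we have $\|x-y^t\|^2\le2\|U_t\|^2+2b\eta^2S$.

Apply the left inequality of (13) to $D_t$ at the pair $(x^\star,y^t)$, and the right inequality at $(x,y^t)$. Adding the two gives

$$\langle d_t,x-x^\star\rangle\ge D_t(x)+\frac{\|d_t\|^2}{2L}-\frac L2\|x-y^t\|^2.$$

Expanding $\|y^b-x^\star\|^2$ around $x$ and substituting these bounds yields

$$\begin{aligned}\|x^+-x^\star\|^2\le{}&\|x-x^\star\|^2-2\langle U_b,x-x^\star\rangle-2\eta\sum_{t<b}D_t(x)+2\|U_b\|^2+2\eta L\sum_{t<b}\|U_t\|^2\\&-\frac\eta L\big(1-2b\eta L-2b^2\eta^2L^2\big)S.\end{aligned}$$

The last term is nonpositive. Each draw is marginally uniform, so $\mathbb EU_b=0$ and $\mathbb ED_t(x)=\Delta(x)$.

The gradients at $x^\star$ sum to zero, so $\mathbb E\langle\zeta_t,\zeta_{t'}\rangle\le0$ for $t\ne t'$. Hence $\mathbb E\|U_t\|^2\le t\eta^2\sigma^2$. For $b=1$, only the term $2\|U_1\|^2$ contributes to the error. For $b=n'$, we have $U_b=0$ and $\sum_{t<b}t\le b^2/2$. These give the two cases. $\blacksquare$
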